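\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Sig}{\Sigma}
\newcommand{\Shat}{\widehat{\Sigma}}
\newcommand{\what}{\widehat{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{^{\!\top}}
\newcommand{\bmhead}[1]{\paragraph{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Price of a Shared Covariance Matrix:\\
Decision-Focused Estimation Improves the Minimum-Variance Regret Rate under Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

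\begin{abstract}
A covariance matrix is usually estimated once for a universe of $p$ assets and then used
by many investors, each minimising variance over a $k$-dimensional set of portfolios. We
determine what is lost by estimating it without knowing the investor. Given $n$ returns
with tail index $\kappa\in(2,4)$, a decision-focused rule has minimax relative regret of
order $(k/n)^{2-4/\kappa}$. For the best decision-blind covariance estimator, $k$ is
replaced by $k^{\kappa/2-1}\min(p,\sqrt{nk})^{2-\kappa/2}$. This rate is sharp up to
constants when $p$ is below $\sqrt{nk}$ by a polylogarithmic factor, and up to
$\log^3n$ in general. The lower bound covers every estimator with positive-definite
values. Once $p\ge\sqrt{nk}$, therefore, no robust, shrinkage or learned estimator
improves on the worst-case regret of the sample covariance by more than a
polylogarithmic factor, whereas knowing the decision improves on it by a power of $n/k$.
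For $\kappa=3$ and fixed $k$ the two rates are $n^{-1/2}$ and $n^{-2/3}$. The separation
involves no misspecification, and it disappears when $\kappa>4$.
\end{abstract}

\noindent\textbf{Keywords:} Minimum-variance portfolio, Covariance estimation,
Decision-focused learning, Minimax lower bound, Heavy-tailed returns

\noindent\textbf{JEL Classification:} C13, C58, G11

\section{Introduction}\label{sec:intro}

Decision-focused estimation rests on the premise that an estimator should know what it
will be used for. \citet{fonseca2026} examined this premise for the global
minimum-variance portfolio (GMVP) under returns with tail index $\kappa\in(2,4)$. That
paper identifies the directions of covariance error that affect the portfolio, finds that
the sample covariance has regret $O_P(n^{-(2-4/\kappa)})$ in fixed dimension, and
concludes that the benefit of a decision focus is confined to constants. An analysis of
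one estimator in fixed dimension leaves the underlying question open. Is there
\emph{any} covariance estimator, built without knowledge of the decision, that does as
well as an estimator built for it?

The question has content when there is more than one possible decision, which is the
ordinary situation. A risk model is published for a large universe, and each user
computes from it the GMVP of a few funds of their own. We show that the answer is then
no, by a polynomial margin. A day can be extreme for one investor's funds and
unremarkable for the universe as a whole. A shared estimator that discounts such days is
biased for most investors, and one that keeps them is noisy for some. The main work of
this paper is to prove that no matrix escapes this conflict.

\bmhead{Contributions}
\begin{enumerate}
\item \textbf{The decision-blind minimax rate} (Theorem~\ref{thm:main}). We determine it
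for all $n,p,k$, up to constants below the threshold region $p\approx\sqrt{nk}$ and up to
$\log^3n$ elsewhere. It exceeds the decision-focused rate by a power of
$\min(p/k,\sqrt{n/k})$.
\item \textbf{Near-optimality of the sample covariance} (Theorem~\ref{thm:main}(c)). For
$p\ge\sqrt{nk}$ it is minimax among all decision-blind estimators up to logarithms,
although returns need not have a fourth moment.
\item \textbf{Regret in probability} (Theorem~\ref{thm:prob}). When $k$ grows
polynomially, the separation occurs with inverse polylogarithmic probability.
\item \textbf{A lower-bound method for plug-in rules} (Section~\ref{sec:lower}).
Hypothesis-testing bounds alone cannot give the separation, since they apply equally to
decision-focused rules. We use instead the fact that all investors optimise the same
quadratic form.
\end{enumerate}

\bmhead{Organisation}
Section~\ref{sec:background} reviews earlier work, and Section~\ref{sec:setup} defines the
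two minimax problems. Section~\ref{sec:main} states the results.
Section~\ref{sec:upper} proves the upper bounds and the decision-focused benchmark.
Section~\ref{sec:lower} proves the decision-blind lower bound.
Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss scope and conclude.

\section{Background and related work}\label{sec:background}

\subsection{Heavy-tailed covariance estimation and regression}

Operator-norm bounds for the sample covariance with little more than two moments are due
to \citet{sv2013} and \citet{tikhomirov2018}. With four moments, robust estimators attain
Gaussian rates \citep{abdalla2022,oliveira2022}. Rates that are fractional powers of
dimension over sample size are known for mean estimation without a variance
\citep{chera2022} and for regression with infinite-variance noise
\citep{sun2020,tajdini2026}. Our decision-focused benchmark is of this kind, and we
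obtain it by standard truncation and testing arguments. In these works the target of
estimation is known to the estimator.

The closest antecedents of our lower bound are algebraic. \citet{tyler2010} showed that
an affine equivariant scatter statistic of at most $p+1$ points in general position is
proportional to the sample covariance. \citet{virta2018} characterised the covariance
functional by full affine equivariance. Our bound assumes no equivariance, is
quantitative, and applies when $p$ is much smaller than $n$.

\subsection{Estimation error in minimum-variance portfolios}

Expected out-of-sample loss is the classical criterion for estimated portfolios
\citep{kanzhou2007}, and the GMVP can be written as a regression \citep{kempf2006}.
Shrinkage \citep{ledoitwolf2004} is the usual remedy for estimation error, although it
need not be optimal for the portfolio \citep{bongiorno2023}. From \citet{fonseca2026} we
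take the question, the tail regime and the regret identity \eqref{eq:regret}.

\subsection{Decision-focused and decision-blind learning}

Training on decision loss \citep{donti2017,elmachtoub2022} was applied to GMVP covariance
estimation by \citet{kim2025}. The comparative theory largely attributes its advantage to
misspecification. In well-specified models, estimating first and optimising afterwards is
asymptotically at least as good \citep{elmachtoub2023} and can have a faster rate
\citep{hu2022}. Omniprediction \citep{gopalan2022} asks for one predictor that serves many
losses. For binary outcomes this costs essentially no more samples than serving one loss
\citep{okoroafor2025}. We pose the analogous question for covariance matrices and find a
polynomial cost, caused by the tails alone.

\section{Setup and the two minimax regrets}\label{sec:setup}

Fix $\kappa\in(2,4)$ and $L\ge L_0$, where $L_0$ is a sufficiently large absolute
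constant. Let $\mathcal P$ be the class of laws of mean-zero vectors $X\in\R^p$ whose
covariance $\Sig$ and tails satisfy
\begin{equation}\label{eq:class}
\Sig\succeq I,\qquad \Pp(|v\T X|>t)\le(L/t)^\kappa\quad\text{for all }\|v\|=1,\ t>0 .
\end{equation}
Here $\|\cdot\|$ is the Euclidean or operator norm. We write $x\wedge y$ for the minimum.
Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend at most on $\kappa$
and $L$. In particular $\|\Sig\|\lesssim1$. We observe independent copies
$X_1,\dots,X_n$ of $X$.

A \emph{mandate} is an affine subspace $\A\subset\{x:\one\T x=1\}$ of dimension at most
$k$. It consists of the fully invested combinations of at most $k+1$ funds. For
$M\succ0$, let $w(M,\A)$ minimise $x\T Mx$ over $\A$. Put $w=w(\Sig,\A)$ and
$V=w\T\Sig w$. Since $\Sig w$ is orthogonal to $\A-w$, the relative regret of $x\in\A$ is
\begin{equation}\label{eq:regret}
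\regret(x)=\frac{x\T\Sig x-V}{V}=\frac{(x-w)\T\Sig(x-w)}{V}.
\end{equation}

A \emph{decision-focused} rule maps the sample and $\A$ to a portfolio $\what\in\A$. A
\emph{decision-blind} estimator maps the sample alone to a matrix $M\succ0$, and the
investor holds $\what=w(M,\A)$. Both may be randomised and may depend on
$n,p,k,\kappa,L$. Their minimax regrets are
\[
R_{\rm foc}=\inf_{\what}\sup_{P\in\mathcal P,\ \A}\E\,[1\wedge\regret(\what)],\qquad
R_{\rm blind}=\inf_{M}\sup_{P\in\mathcal P,\ \A}\E\,[1\wedge\regret(w(M,\A))].
\]
The mandate is fixed before the sample is drawn, so the blind estimator is not asked to
succeed for all mandates on the same sample. The cap at $1$ only strengthens the lower
bounds. An unknown mean can be removed by differencing pairs of observations, which
changes no rate.

\section{The price of decision blindness}\label{sec:main}

Throughout, $1\le k<p$ and $k\le n$. Put
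\[
\gamma=2-\frac4\kappa,\qquad \ell=\log(en),\qquad a=\frac{3\kappa}{2\kappa-4},\qquad
\bar k=k^{\frac{\kappa-1}{\kappa-2}},\qquad
\rho(x)=\Big(\frac{k^{\kappa/2-1}x^{2-\kappa/2}}{n}\Big)^{\gamma}.
\]
The function $\rho$ is increasing, and
\[
\rho(k)=(k/n)^{\gamma},\qquad \rho(\sqrt{nk})=(k/n)^{\kappa/2-1},\qquad
\rho(\bar k)=k\,n^{-\gamma}.
\]

\begin{theorem}[Minimax regret with and without the decision]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(a)] \emph{(Decision-focused.)} $R_{\rm foc}\asymp(k/n)^{2-4/\kappa}$.
\item[(b)] \emph{(Decision-blind.)}
\[
\rho\big(p\wedge\ell^{-a}\sqrt{nk}\,\big)\ \lesssim\ R_{\rm blind}\ \lesssim\
\rho\big(p\wedge\sqrt{nk}\,\big).
\]
The two rates coincide when $p\le\ell^{-a}\sqrt{nk}$. Their ratio never exceeds
$\ell^{3(4-\kappa)/2}\le\ell^3$.
\item[(c)] \emph{(Sample covariance.)} For every $p$, the matrix
$\frac1n\sum_tX_tX_t\T+\frac1nI$ satisfies
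$\sup_{P,\A}\E[1\wedge\regret]\lesssim(k/n)^{\kappa/2-1}$. For $p\ge\sqrt{nk}$ it is
therefore within a factor $C\ell^3$ of the best decision-blind estimator.
\end{enumerate}
\end{theorem}

The ridge $I/n$ serves only to make the matrix positive definite.

\begin{theorem}[Regret in probability]\label{thm:prob}
Let $\rho_*=\rho(p\wedge\sqrt{nk}\wedge\bar k)$. Some decision-blind estimator satisfies
$\sup_{P,\A}\Pp(1\wedge\regret>t\rho_*)\lesssim t^{-\kappa/4}$ for all $t\ge1$. Every
decision-blind estimator satisfies
\[
\sup_{P,\A}\Pp\big(\regret\ge c\,\ell^{-3}\rho_*\big)\ge c\,\ell^{-7}.
\]
\end{theorem}

\begin{remark}[The gain is a rate]
Take $\kappa=3$. For fixed $k$ and $p\ge\sqrt n$, the focused rate is $n^{-2/3}$ and the
blind rate is $n^{-1/2}$ up to logarithms. For $k\asymp n^{1/3}$ and $p\ge n^{2/3}$ the
rates are $n^{-4/9}$ and $n^{-1/3}$. By Theorem~\ref{thm:prob}, this second gap does not
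come from polynomially rare samples.
\end{remark}

\section{Upper bounds and the decision-focused benchmark}\label{sec:upper}

Integrating the tail bound in \eqref{eq:class} gives the first inequality below, for every
unit vector $v$ and event $B$. Summing it over an orthonormal basis of a subspace $F$,
with $B=\{\|\Pi_FX\|^2>s\}$, gives the second:
\begin{equation}\label{eq:tails}
\E[(v\T X)^21_B]\lesssim\Pp(B)^{1-2/\kappa},\qquad
\Pp(\|\Pi_FX\|^2>s)\lesssim(\dim F/s)^{\kappa/2}.
\end{equation}
Here $\Pi_F$ is the orthogonal projector onto $F$. For $u\in(0,\infty]$ define
\[
\Shat_u=\frac1n\sum_{t=1}^nX_tX_t\T\,1\{\|X_t\|^2\le u\}+\frac1nI .
\]

\begin{proposition}[Trimmed and untrimmed covariance]\label{prop:upper}
The following bounds hold uniformly in $P$ and $\A$.
\begin{enumerate}
\item[(i)] With $D=k^{\kappa/2-1}p^{2-\kappa/2}$ and $u=p(n/D)^{2/\kappa}$, the estimator
$\Shat_u$ has $\E[1\wedge\regret]\lesssim\rho(p)$.
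\item[(ii)] $\Shat_\infty$ has $\E[1\wedge\regret]\lesssim\rho(\sqrt{nk})$.
\item[(iii)] $\Shat_\infty$ has
$\Pp(1\wedge\regret>t\rho(\bar k))\lesssim t^{-\kappa/4}$ for $t\ge1$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that $k/n$, and in (i) also $D/n$, is below a small constant, as the claims
are otherwise trivial. Let $F=\A-w$, $x_t=\Pi_FX_t$ and $\xi_t=w\T X_t/\sqrt V$. Then
$\E x_t\xi_t=0$, and \eqref{eq:tails} applies to $\xi_t$ because $\|w\|^2\le V$. Let $S$
be the compression of $\Shat_u$ to $F$.

We bound $S$ from below by the small-ball method \citep{km2015}. By \eqref{eq:tails} and
$\Sig\succeq I$, every unit $v\in F$ has $\Pp(|v\T X|\ge\frac12)\ge c$. In (i), trimming
removes probability $O(D/n)\le c/2$. The sets
$\{x:|v\T x|\ge\frac12,\ \|x\|^2\le u\}$, $v\in F$, have VC dimension $O(k)$. The VC
inequality therefore gives $S\succeq c'I$ outside an event of probability $Ce^{-c'n}$.

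Fix a level $s>0$. The first-order condition for $\what$ reads
\[
(\what-w)/\sqrt V=-S^{-1}(g_1+g_2+g_3).
\]
Here $g_1$ and $g_2$ are the sums of $x_t\xi_t/n$ over retained observations with
$\|x_t\|^2\le s$ and $\|x_t\|^2>s$ respectively, and $\|g_3\|\le1/n$. When
$S\succeq c'I$,
\[
\regret\lesssim\|g_1\|^2+g_2\T S^{-1}g_2+n^{-2}.
\]
By Cauchy--Schwarz, $g_2\T S^{-1}g_2\le\frac1n\sum_t\xi_t^21\{\|x_t\|^2>s\}$, which has
mean $O((k/s)^{\kappa/2-1})$ by \eqref{eq:tails}. Let $B$ be the event that the first
observation is left out of $g_1$. Then $\E g_1=-\E[x_1\xi_11_B]$, so \eqref{eq:tails}
gives
\[
\E\|g_1\|^2\lesssim\Pp(B)^\gamma+\frac1n\int_0^s\E[\xi_1^21\{\|x_1\|^2>y\}]\,dy
\lesssim\Pp(B)^\gamma+\frac{k^{\kappa/2-1}s^{2-\kappa/2}}n .
\]
For (i) take $s=u$, so that $g_2=0$ and $\Pp(B)\lesssim D/n$. For (ii) take $s=n$. Both
rates are at least $1/n$, so they absorb the term $Ce^{-c'n}$.

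For (iii) only $t\le n$ matters. Take $\alpha=t^{-\kappa/4}$ and
$s=k(n/\alpha)^{2/\kappa}$. Then $\Pp(g_2\ne0)\lesssim\alpha$ and
$\E\|g_1\|^2\lesssim kn^{-\gamma}\alpha^{1-4/\kappa}=\alpha t\rho(\bar k)$. Markov's
inequality finishes the proof.
\end{proof}

For the lower bounds we use an orthonormal basis whose first vector is $\one/\sqrt p$, and
we multiply all portfolios by $\sqrt p$. This changes neither $\mathcal P$ nor $\regret$.
The budget constraint now says that the first coordinate equals $1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The proof of Proposition~\ref{prop:upper}(i) uses $p$ only through the tail bound for
$\|X\|^2$. A focused rule can first project the data onto the linear span of $\A$, which
replaces $p$ by $k+1$. Hence $R_{\rm foc}\lesssim\rho(k)$.

For the converse we use Assouad's method. Let $\vartheta$ be uniform on
$\{\pm k^{-1/2}\}^k$ and put
\[
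X=G+(n/k)^{1/\kappa}\eta\varsigma\,(1,\,g+\vartheta,\,0).
\]
Here $G$ and $g$ are standard Gaussian, $\eta$ is Bernoulli$(k/n)$, $\varsigma$ is a
random sign, and all are independent. Given $\vartheta$, this law lies in $\mathcal P$.
Take $\A=\{(1,u,0):u\in\R^k\}$ and $\epsilon=(k/n)^{1-2/\kappa}$. The optimum is
$u=-\epsilon\vartheta/(1+2\epsilon)$, and $V\le2$.

With probability at least $3/4$, at most $4k$ observations have $\eta=1$. Even if all the
variables $G,\eta,\varsigma$ are revealed, the sign of each $\vartheta_i$ is then guessed
wrongly with probability at least $\Pp(N(0,1)>2)$. So with probability bounded below, a
constant fraction of the coordinates of any estimate of $u$ fail to have the correct sign.
Every rule therefore satisfies
\begin{equation}\label{eq:assouad}
\sup_{P,\A}\Pp(\regret\ge c\rho(k))\ge c ,
\end{equation}
which gives $R_{\rm foc}\gtrsim\rho(k)$.
\end{proof}

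\begin{remark}[No gap above four moments]\label{rem:four}
If $\kappa>4$, the proof of Proposition~\ref{prop:upper} with $u=s=\infty$ gives regret
$O(k/n)$ for the sample covariance. The last construction, with $\eta\equiv1$, multiplier
$1$ and $\vartheta\in\{\pm n^{-1/2}\}^k$, shows that no focused rule does better.
\end{remark}

\section{The lower bound for decision-blind estimators}\label{sec:lower}

\begin{proposition}[Main lower bound]\label{prop:lower}
There are constants $r_0$ and $c_1,c_*\in(0,1)$ with the following property. Let $k$ be a
power of two, let $r\ge r_0$ be an integer, and let $q=rk$ satisfy $2q+1\le p$ and
$q\le\ell^{-a}\sqrt{nk}$. Put
\[
N=r\lceil r^{\kappa/2-1}\rceil,\quad \mu=\frac{q^2}{N^2k},\quad d=c_1N\mu,\quad
\epsilon=\Big(\frac dn\Big)^{1-2/\kappa},\quad
\theta=1\wedge\frac{\ell^7(1+1/\mu)\epsilon^2}{c_1}.
\]
Then for every decision-blind estimator there are $P\in\mathcal P$ and a mandate such that
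$\E[\theta\wedge\regret]>c_*\epsilon^2$.
\end{proposition}

Since $r^{\kappa/2}\le N\le2r^{\kappa/2}$, we have $\epsilon^2\asymp\rho(q)$ for fixed
$c_1$. We also have $N\le2n$, $d\le n$, $\epsilon^2\le\theta\le1$, and
\begin{equation}\label{eq:small}
\ell^3\epsilon\,\frac{Nk}q\le2\ell^3\Big(\frac{c_1q^2}{nk}\Big)^{1-2/\kappa}
\le2c_1^{1-2/\kappa}.
\end{equation}

\begin{proof}[Proof of Theorems~\ref{thm:main}(b,c) and~\ref{thm:prob}, given
Proposition~\ref{prop:lower}]
All upper bounds follow from Proposition~\ref{prop:upper} and Markov's inequality.

For the lower bounds, round $k$ down to a power of two. This shrinks the set of mandates
and changes the rates only by constants. Let $x=\frac{p-1}2\wedge\ell^{-a}\sqrt{nk}$ and
$r=\lfloor x/k\rfloor$. If $r<r_0$, then $\rho(x)\lesssim\rho(k)$ and \eqref{eq:assouad}
suffices. Otherwise Proposition~\ref{prop:lower} gives
$R_{\rm blind}\gtrsim\rho(q)\asymp\rho(x)$. The bound on the ratio follows from
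$a(2-\kappa/2)\gamma=3(4-\kappa)/2$.

For Theorem~\ref{thm:prob}, argue in the same way with $x\wedge\bar k$ in place of $x$.
Now $\mu\ge kr^{2-\kappa}/4\ge1/4$, so $\theta\lesssim\ell^7\epsilon^2$. Hence
$\Pp(\regret\ge c_*\epsilon^2/2)\ge c_*\epsilon^2/(2\theta)\gtrsim\ell^{-7}$.
\end{proof}

The rest of this section proves Proposition~\ref{prop:lower}. We assume that some
estimator $M$ has
\begin{equation}\label{eq:assume}
\E[\theta\wedge\regret]\le c_*\epsilon^2\quad\text{for all $P\in\mathcal P$ and all mandates,}
\end{equation}
and derive a contradiction. From here on, implied constants are absolute. In particular
they do not depend on $c_1$, which is chosen last.

The model has about $d$ stress days, each belonging to one of $N$ clusters. We define a
number $\sigma_j$ that measures the response of $M$ to cluster $j$. Mandates in generic
position force $\sum_j\sigma_j\ge\epsilon q/8$. Mandates aligned with the clusters force
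$\sum_j|\sigma_j|$ to be much smaller.

We use standard Gaussian concentration and singular-value bounds \citep{vershynin2018},
and two consequences of fourth-moment comparison.
\begin{itemize}
\item[(F1)] A Rademacher sum $\xi$ in a Euclidean space has
$\E\|\xi\|^4\le3(\E\|\xi\|^2)^2$. Hence
$\Pp(\|\xi\|^2\ge\frac12\E\|\xi\|^2)\ge\frac1{12}$, by the Paley--Zygmund inequality.
\item[(F2)] A centred Gaussian quadratic form $\xi$ has $\E\xi^4\le15(\E\xi^2)^2$. Hence
$\Pp(\xi\le0)\ge\frac1{60}$.
\end{itemize}

\subsection{Generative model}

For $W=[W_1,\dots,W_N]$ with $q\times k$ blocks, put
$\|W\|_{(\kappa)}=\sup_{\|v\|=1}(\sum_j\|W_j\T v\|^\kappa)^{1/\kappa}$. Suppose $W$ has
independent standard Gaussian entries. Chevet's inequality, in the form of
\citet{gordon1985}, gives
\[
\E\|W\|_{(\kappa)}\le\sqrt q+\E\Big(\sum_j\|g_j\|^\kappa\Big)^{1/\kappa}
\le\sqrt q+3^{1/4}N^{1/\kappa}\sqrt k\le3\sqrt q,
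\]
where the $g_j$ are standard Gaussian in $\R^k$. This is the computation behind Euclidean
sections of $\ell_\kappa^N$ \citep{flm1977}.

Split $W$ into $N/r$ square matrices, and form $\Psi$ by replacing each with its
orthogonal polar factor. Rotation invariance gives $\E[W\mid\Psi]=\beta\Psi$, where
$\beta$ is the mean of a uniformly chosen singular value of a $q\times q$ Gaussian matrix.
That singular value has second moment $q$ and fourth moment at most $3q^2$, so
$\beta\ge\sqrt{q/3}$ by H\"older's inequality. By Jensen's inequality we can fix a
deterministic $\Psi=[\Psi_1,\dots,\Psi_N]$ with
\begin{equation}\label{eq:frame}
\Psi_j\T\Psi_j=I_k,\qquad\sum_j\Psi_j\Psi_j\T=\frac NrI_q,\qquad\|\Psi\|_{(\kappa)}\le6 .
\end{equation}

The unknown parameter is $\Gamma=[\Theta,W]$, where $\Theta$ is $q\times q$. We give it
independent standard Gaussian entries. Split $\R^p$ into blocks $0,1,2$ of sizes $1,q,q$
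and a remainder. Given $\Gamma$, let
\[
X=G+(n/d)^{1/\kappa}\eta\,(0,y,z,0),\qquad y=\sqrt r\,\Psi_jg,\qquad
z=\frac{(\Theta\Psi_j+W_j)g}{\sqrt k}.
\]
Here $G\sim N(0,I_p)$, $g\sim N(0,I_k)$, $\eta\sim\text{Bernoulli}(d/n)$ and the uniform
cluster label $j\in\{1,\dots,N\}$ are independent. A \emph{stress day} is an observation
with $\eta=1$. By \eqref{eq:frame}, the covariance blocks are
\begin{equation}\label{eq:sigma}
\Sig_{10}=0,\qquad\Sig_{11}=(1+\epsilon)I,\qquad
\Sig_{12}=\epsilon\Big(\frac{\Theta\T}{\sqrt q}+\frac{\sqrt q}{Nk}\sum_j\Psi_jW_j\T\Big).
\end{equation}

The set $\mathcal G=\{\|\Theta\|\le3\sqrt q,\ \|W\|_{(\kappa)}\le4\sqrt q\}$ has
probability at least $1-2e^{-q/2}$. For $\Gamma\in\mathcal G$ and unit $v$, both $v\T y$
and $v\T z$ have $L_\kappa$ norm $O(1)$, because $N\ge r^{\kappa/2}$ and
$z=\Theta y/\sqrt q+W_jg/\sqrt k$. So for $\Gamma\in\mathcal G$ the law of $X$ lies in
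$\mathcal P$, and $\|\Sig_{12}\|\lesssim\epsilon$.

\subsection{What the plug-in portfolio depends on}

Write $A=M_{11}$ and rescale $M$ so that $\tr A=q$. This changes no portfolio. For a
$q\times l$ matrix $U$ of rank $l\le k$, let $\Pi_U$ be the orthogonal projector onto its
range and put
\[
R_U=U(U\T AU)^{-1}U\T .
\]
For $v,b\in\R^q$ consider the mandate $\{(1,v+Ux,b,0):x\in\R^l\}$. Block $1$ of the
plug-in portfolio is $v-R_U(M_{10}+Av+M_{12}b)$. Block $1$ of the optimal portfolio is
$v-\Pi_Uv-\Pi_U\Sig_{12}b/(1+\epsilon)$. Half the difference between the errors for
$(-v,-b)$ and for $(v,b)$ is
\[
\Delta(U,v,b)=(R_UA-\Pi_U)v+R_UM_{12}b-\frac{\Pi_U\Sig_{12}b}{1+\epsilon}.
\]
Both mandates have $V\lesssim1+\|v\|^2+\|b\|^2$. So \eqref{eq:regret} and
\eqref{eq:assume} give, for each $\Gamma\in\mathcal G$,
\begin{equation}\label{eq:guarantee}
\E\Big[\theta\wedge\frac{\|\Delta(U,v,b)\|^2}{1+\|v\|^2+\|b\|^2}\ \Big|\ \Gamma\Big]
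\lesssim c_*\epsilon^2 .
\end{equation}
Here $U,v,b$ may depend on $\Gamma$ and on independent auxiliary randomness, but not on
the sample.

Next we reflect the part of $\Gamma$ that the sample does not reveal. Write vectors in the
domain of $\Gamma$ as $h=(h_0,h_1,\dots,h_N)\in\R^q\oplus(\R^k)^N$, and let $E_j$ embed
$\R^k$ as the $j$th summand. On a stress day $t$ we have $z_t=\Gamma f_t/\sqrt k$, where
\[
f_t\T h=g_t\T(\Psi_{j_t}\T h_0+h_{j_t}).
\]
Let $\Pi$ project onto the span of these $f_t$, and put $\Gamma'=\Gamma(2\Pi-I)$.

Call $(G_t,\eta_t,j_t,g_t)_{t\le n}$, together with the internal randomness of the
estimator, the latent variables. Conditionally on them, $\Gamma'$ is standard Gaussian.
It also produces the same sample as $\Gamma$, and hence the same $M$. Every probabilistic
statement about $\Gamma$ therefore holds for $\Gamma'$ with the same $M$. Let $\omega$
denote $\Gamma$ together with the latent variables, and let
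$\Omega_0=\{\Gamma,\Gamma'\in\mathcal G\}$.

Let $\Pi_j$ project $\R^k$ onto the span of the $g_t$ from stress days in cluster $j$, and
define
\[
m_j=\operatorname{rank}\Pi_j,\qquad K_j=M_{12}\Gamma\Pi E_j/\sqrt q,\qquad
\sigma_j=\tr(\Psi_j\T K_j).
\]
The vector $\Pi h$ depends on $h$ only through the numbers $f_t\T h$. It follows that
$K_j=K_j\Pi_j$, and that for $b=\Gamma h/\sqrt q$ and $b'=\Gamma'h/\sqrt q$,
\begin{equation}\label{eq:reflect}
\tfrac12M_{12}(b+b')=\sum_jK_j(\Psi_j\T h_0+h_j).
\end{equation}

\subsection{The estimator must respond to stress days}

\begin{lemma}[Total response]\label{lem:signal}
If $c_*$ is small and $r_0$ is large, then $\Pp(\sum_j\sigma_j\ge\epsilon q/8)\ge0.9$.
\end{lemma}

\begin{proof}
Let $u$ be an independent uniform unit vector in $\R^q$. Take $U=u$, $v=0$ and
$h=(u,0,\dots,0)$, so that $b=\Theta u/\sqrt q$. By \eqref{eq:sigma},
\[
\frac{u\T\Sig_{12}b}\epsilon=\frac{\|\Theta u\|^2}q+\frac1{Nk}\sum_ju\T\Psi_jW_j\T\Theta u .
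\]
This variable has mean $1$ and variance $2/q+1/(Nk)\le3/q$. Hence
$u\T\Sig_{12}b/(1+\epsilon)\ge\epsilon/4$ with probability $1-O(1/q)$.

On $\mathcal G$ we have $\|b\|\le3$. Since $\theta\ge\epsilon^2$, \eqref{eq:guarantee} and
Markov's inequality show that
\[
\|\Delta(u,0,b)\|=\Big|\frac{u\T M_{12}b}{u\T Au}-\frac{u\T\Sig_{12}b}{1+\epsilon}\Big|
\le\frac\epsilon8
\]
with probability $1-O(c_*+1/q)$. When both events occur,
$u\T M_{12}b\ge\epsilon\,u\T Au/8$. The same argument applies to $b'$. By
\eqref{eq:reflect},
\[
u\T\Big(\sum_jK_j\Psi_j\T-\frac\epsilon8A\Big)u\ge0
\]
with probability $1-O(c_*+1/q)$.

The matrix in brackets depends only on $\omega$, and its trace is
$\sum_j\sigma_j-\epsilon q/8$. Whenever this trace is negative, (F2) shows that the form
is negative with conditional probability at least $1/60$. So the trace is negative with
probability $O(c_*+1/q)$.
\end{proof}

\subsection{Gaussian mandates}

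The estimator could try to protect aligned investors by giving $A$ large eigenvalues, so
that $R_U$ damps $K_j$. The next lemma handles this by testing mandates of every dimension
in $\mathcal L=\{1,2,4,\dots,k\}$. Part (i) is a variant of the variance lower bound for
minimum-norm interpolation in \citet{bartlett2020}.

\begin{lemma}[Testing at all dimensions]\label{lem:gauss}
Let $q\ge\max(16k,200)$. Let $A\succ0$ and $Q\succeq I/q$ be deterministic, with
$\tr(AQ)\le6$. Put $\tilde A=Q^{1/2}AQ^{1/2}$, and for a $q\times k$ matrix $B$ put
\[
e_l(B)=l\,\|(I+l\tilde A)^{-1}Q^{1/2}B\|_F^2 .
\]
\begin{enumerate}
\item[(i)] Let $U$ have $l\le k$ independent $N(0,Q)$ columns. With probability at least
$1/32$, both $U\T U\succeq I/4$ and $\|R_UB\|_F^2\ge c\,e_l(B)$.
\item[(ii)] For every $q\times k$ matrix $Y$,
\[
|\tr(Y\T B)|\le2\|Q^{-1/2}Y\|_F\sqrt{e_k(B)/k}+49\sum_{l\in\mathcal L}\sqrt{e_l(B)\,e_l(AY)} .
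\]
\end{enumerate}
\end{lemma}

\begin{proof}
Work in an eigenbasis of $\tilde A$. Its eigenvalues $\lambda_i$ sum to at most $6$. Let
$B_i$ and $Y_i$ be the rows of $Q^{1/2}B$ and $Q^{-1/2}Y$, and let
$\pi_{li}=l/(1+l\lambda_i)^2$. Then
\[
e_l(B)=\sum_i\pi_{li}\|B_i\|^2,\qquad e_l(AY)=\sum_i\pi_{li}\lambda_i^2\|Y_i\|^2 .
\]

(i) The rows $g_i$ of $Q^{-1/2}U$ are independent standard Gaussian vectors in $\R^l$. Put
$S=U\T AU=\sum_i\lambda_ig_ig_i\T$, so that $S^{-1}U\T B=\sum_iS^{-1}g_iB_i\T$. Two
applications of Cauchy--Schwarz give
\[
\|S^{-1}g_i\|\ge\frac{\|g_i\|^3}{g_i\T Sg_i}=\frac{\|g_i\|}{\lambda_i\|g_i\|^2+T_i},
\qquad T_i=\sum_{i'\ne i}\lambda_{i'}\frac{(g_{i'}\T g_i)^2}{\|g_i\|^2}.
\]
Since $\E T_i\le6$, with probability at least $3/4$ we have both $T_i\le48$ and
$\|g_i\|^2\asymp l$. In that case $\|S^{-1}g_i\|^2\ge c\pi_{li}$.

Apply Markov's inequality to the total weight $\sum\pi_{li}\|B_i\|^2$ of the indices for
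which this fails. It shows that $\sum_i\|S^{-1}g_i\|^2\|B_i\|^2\ge c\,e_l(B)/2$ with
probability at least $1/2$. Multiplying the $g_i$ by independent signs preserves their
law, the matrix $S$ and this event. By (F1), $\|S^{-1}U\T B\|_F^2\ge c\,e_l(B)/4$ with
probability at least $1/24$.

Finally, $U\T U\succeq q^{-1}\sum_ig_ig_i\T\succeq I/4$ outside an event of probability
$e^{-q/32}\le1/96$. As $R_UB=US^{-1}U\T B$, part (i) follows.

(ii) We have $\tr(Y\T B)=\sum_iY_i\T B_i$. Indices with $\lambda_i\le1/k$ have
$\pi_{ki}\ge k/4$, and Cauchy--Schwarz bounds their contribution by the first term. Each
other index can be assigned an $l\in\mathcal L$ with $1\le l\lambda_i\le6$. Then
$\pi_{li}\lambda_i\ge1/49$, so
\[
|Y_i\T B_i|\le49\,\big(\pi_{li}^{1/2}\|B_i\|\big)\big(\pi_{li}^{1/2}\lambda_i\|Y_i\|\big).
\]
Apply Cauchy--Schwarz to the indices assigned to each $l$.
\end{proof}

\subsection{Aligned mandates limit the response}

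For a power of two $J$, the \emph{level-$J$ test} is defined as follows. Independently of
$\omega$ and of each other, draw uniform labels $j_1,\dots,j_J$ and uniform vectors
$s_1,\dots,s_J\in\{\pm1\}^k$. Put
\[
Q=\frac Iq+\frac1{Jk}\sum_i\Psi_{j_i}\Psi_{j_i}\T,\qquad
v=\frac1{\sqrt{Jk}}\sum_i\Psi_{j_i}s_i,\qquad h=\frac1{\sqrt{Jk}}\sum_iE_{j_i}s_i,
\]
and let $b,b'$ be as in \eqref{eq:reflect}. For each $l\in\mathcal L$, draw $U$ with $l$
independent $N(0,Q)$ columns and set
\[
\zeta_l=\theta\wedge
\frac{\|(R_UA-\Pi_U)v\|^2+(Jk)^{-1}\|R_U\sum_iK_{j_i}s_i\|^2}{1+\|v\|^2+\|b\|^2+\|b'\|^2}.
\]
By \eqref{eq:reflect}, the second term in the numerator is
$\|\frac12R_UM_{12}(b+b')\|^2$. Apply \eqref{eq:guarantee} to $(U,v,0)$ and $(U,0,b)$
under $\Gamma$, and to $(U,0,b')$ under $\Gamma'$. Since $\|\Sig_{12}\|\lesssim\epsilon$
on $\mathcal G$, this gives
\begin{equation}\label{eq:zeta}
\E[\zeta_l1_{\Omega_0}]\lesssim\epsilon^2 .
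\end{equation}
Define
\[
H_J(j)=\sum_{l\in\mathcal L}\E[\zeta_l\mid\omega,j_1=j],\qquad
H^\flat_J(j)=\sum_{l\in\mathcal L}\sqrt{l/k}\;\E[\zeta_l\mid\omega,j_1=j],
\]
and $\Lambda_j=\tr(\Psi_j\T A\Psi_j)/k$. By \eqref{eq:frame} and $\tr A=q$, the
$\Lambda_j$ have average $1$ and are at most $r$.

\begin{lemma}[Response of one cluster]\label{lem:cluster}
There are an absolute constant $c_0>0$ and an absolute power of two $J_0$ with the
following property. Suppose that $\omega\in\Omega_0$, $J\ge J_0$, $\Lambda_j\le J$ and
$H_J(j)\le c_0\theta$. Then
\begin{gather}
|\sigma_j|\lesssim J\Big(\sqrt{k\,m_jH^\flat_J(j)}+kH_J(j)\Big),\label{eq:fine}\\
\Lambda_j\le\frac J2,\qquad|\sigma_j|\le\frac J2\big(\sqrt{k\,m_j\theta}+k\theta\big).
\label{eq:half}
\end{gather}
\end{lemma}

\begin{proof}
Set $j_1=j$. Then $\tr(AQ)\le2+J^{-1}\sum_{i\ge2}\Lambda_{j_i}$, and the last term has
mean at most $1$. By three applications of Markov's inequality, we can fix
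$j_2,\dots,j_J$ so that
\[
\tr(AQ)\le6,\qquad\sum_l\bar\zeta_l\le4H_J(j),\qquad
\sum_l\sqrt{l/k}\,\bar\zeta_l\le4H^\flat_J(j),
\]
where $\bar\zeta_l=\E[\zeta_l\mid\omega,j_1,\dots,j_J]$. We use Lemma~\ref{lem:gauss} with
this $Q$.

Condition also on $U$. The numerator in $\zeta_l$ is the squared norm of a Rademacher sum,
and its mean is at least $\Xi_l/(Jk)$, where
\[
\Xi_l=\|(R_UA-\Pi_U)\Psi_j\|_F^2+\|R_UK_j\|_F^2 .
\]
The denominator has mean at most $34$, because every block of $W$ has norm at most
$4\sqrt q$ on $\mathcal G$. By (F1) and Markov's inequality,
\begin{equation}\label{eq:xi}
\bar\zeta_l\gtrsim\E_U\big[\theta\wedge\Xi_l/(Jk)\big].
\end{equation}
Lemma~\ref{lem:gauss}(i) now gives $\bar\zeta_l\gtrsim\theta\wedge e_l(K_j)/(Jk)$. Since
$\bar\zeta_l\le4c_0\theta$, the minimum cannot equal $\theta$ when $c_0$ is small. Hence
\begin{equation}\label{eq:eK}
e_l(K_j)\lesssim Jk\,\bar\zeta_l .
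\end{equation}

Next let $Y$ be $\Psi_j\Pi_j$ or $\Psi_j$, and let $m$ be its rank. As $Q\preceq2I/k$, we
have $\E_U\|U\T Y\|_F^2\le2ml/k$. Moreover $\|\Pi_UY\|_F\le2\|U\T Y\|_F$ when
$U\T U\succeq I/4$. By Lemma~\ref{lem:gauss}(i) and Markov's inequality, with probability
at least $1/64$,
\[
\sqrt{\Xi_l}\ge\|R_UAY\|_F-\|\Pi_UY\|_F\ge c\sqrt{e_l(AY)}-C\sqrt{ml/k}.
\]
Using \eqref{eq:xi} as before, we obtain
\begin{equation}\label{eq:eA}
e_l(AY)\lesssim Jk\,\bar\zeta_l+ml/k .
\end{equation}
Also $\|Q^{-1/2}Y\|_F^2\le Jkm$, because $Q\succeq\Psi_j\Psi_j\T/(Jk)$.

Apply Lemma~\ref{lem:gauss}(ii) with $Y=\Psi_j\Pi_j$ and $B=K_j$. Here
$\tr(Y\T B)=\sigma_j$, since $K_j=K_j\Pi_j$. By \eqref{eq:eK} and \eqref{eq:eA},
\[
|\sigma_j|\lesssim J\sqrt{k\,m_j\bar\zeta_k}+Jk\sum_l\bar\zeta_l
+\sqrt{Jk\,m_j}\sum_l\sqrt{\bar\zeta_l\,l/k}.
\]
Cauchy--Schwarz and $\sum_l\sqrt{l/k}\le4$ bound the last sum by $4\sqrt{H^\flat_J(j)}$.
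This proves \eqref{eq:fine}.

Finally, apply Lemma~\ref{lem:gauss}(ii) with $Y=\Psi_j$ and $B=A\Psi_j$, and divide by
$k$:
\[
\Lambda_j\lesssim\sqrt{J(J\bar\zeta_k+1)}+J\sum_l\bar\zeta_l+1\lesssim J\sqrt{c_0}+\sqrt J .
\]
The implied constants here and in \eqref{eq:fine} do not depend on $c_0$ or $J_0$. Since
$H^\flat_J\le H_J$, decreasing $c_0$ and increasing $J_0$ gives \eqref{eq:half}.
\end{proof}

\subsection{Summing over clusters}

The estimator could still place its whole response on a few clusters and accept a large
loss for them. Tests with large $J$ exclude this, because they are likely to draw one of
those clusters.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take $r_0\ge2J_0$, and let $J_1$ be the least power of two with $J_1\ge N$. Below, $J$
ranges over the powers of two in $[J_0,J_1]$. There are $O(\ell)$ of them, and
$|\mathcal L|\lesssim\ell$. Write $\overline H_J$ and $\overline H^\flat_J$ for the
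averages of $H_J(j)$ and $H^\flat_J(j)$ over $j$.

The number of stress days in a cluster is binomial with mean $c_1\mu$. By
\eqref{eq:zeta}, Markov's inequality and a Chernoff bound, with probability at least $0.9$
we have $\omega\in\Omega_0$ and
\begin{equation}\label{eq:good}
\sum_J\overline H_J\lesssim\ell^2\epsilon^2,\qquad
\overline H^\flat_{J_0}\lesssim\epsilon^2,\qquad
\sum_jm_j\lesssim d,\qquad\max_jm_j\le m_*:=k\wedge C(\mu+\ell).
\end{equation}
By Lemma~\ref{lem:signal}, we can fix such an $\omega$ with
$\sum_j\sigma_j\ge\epsilon q/8$.

Let $\tau=\sqrt{km_*\theta}+k\theta$. Let $J(j)$ be the least level $J$ with
$\Lambda_j\le J$ and $|\sigma_j|\le J\tau$, or $J_1$ if there is none. In either case
$\Lambda_j\le J(j)$, since $\Lambda_j\le r\le N$. Call $j$ \emph{exceptional} if
$H_{J(j)}(j)>c_0\theta$, and \emph{ordinary} otherwise.

If $j$ is ordinary, \eqref{eq:half} and minimality force $J(j)=J_0$. By \eqref{eq:fine},
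Cauchy--Schwarz and \eqref{eq:good},
\begin{equation}\label{eq:ordinary}
\sum_{j\text{ ordinary}}|\sigma_j|\lesssim\epsilon\sqrt{kdN}+\ell^2\epsilon^2Nk .
\end{equation}

Let $\varphi_J$ be the fraction of all labels that are exceptional and have $J(j)=J$. In
the level-$J$ test, let $Z$ count the indices $i$ for which $j_i$ is such a label, and let
$\zeta=\sum_l\zeta_l\le\theta|\mathcal L|$. Exchangeability of the $j_i$ and
Cauchy--Schwarz give
\[
c_0\theta J\varphi_J\le\E[\zeta Z\mid\omega]
\le\big(\theta|\mathcal L|\,\overline H_J\big)^{1/2}\big(J\varphi_J(1+J\varphi_J)\big)^{1/2}.
\]
Squaring and summing over $J$, we get
\[
\sum_J\frac{J\varphi_J}{1+J\varphi_J}\lesssim\frac{\ell^3\epsilon^2}\theta
\le2c_1^{1-2/\kappa}.
\]
The last inequality follows from the definition of $\theta$ if $\theta<1$, and from
\eqref{eq:small} if $\theta=1$.

For small $c_1$ it follows that $J\varphi_J<1$ for every $J$, and that
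$\sum_JJ\varphi_J\lesssim\ell^3\epsilon^2/\theta$. In particular $\varphi_{J_1}<1/N$, so
$\varphi_{J_1}=0$. Every exceptional $j$ therefore has $|\sigma_j|\le J(j)\tau$, and
\begin{equation}\label{eq:exceptional}
\sum_{j\text{ exceptional}}|\sigma_j|\le N\tau\sum_JJ\varphi_J
\lesssim\ell^3\epsilon^2N\big(\sqrt{km_*/\theta}+k\big).
\end{equation}

Add \eqref{eq:ordinary} and \eqref{eq:exceptional} and divide by $\epsilon q$. Since
$kdN=c_1q^2$ and $N^2k=q^2/\mu$,
\[
\frac18\lesssim\sqrt{c_1}+\ell^3\epsilon\frac{Nk}q+\ell^3\epsilon\sqrt{\frac{m_*}{\mu\theta}} .
\]
The middle term is at most $2c_1^{1-2/\kappa}$ by \eqref{eq:small}. If $\theta=1$, the
bound $m_*\le k$ shows that the last term is at most the middle one. If $\theta<1$, the
bound $m_*/\mu\lesssim\ell(1+1/\mu)$ shows that it is $O(\sqrt{c_1})$. Thus
$1\lesssim c_1^{1-2/\kappa}$, which is false for small $c_1$. This contradicts
\eqref{eq:assume}.
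\end{proof}

\section{Discussion and relation to prior work}\label{sec:discussion}

\bmhead{Constant or rate}
For $p\le\ell^{-a}\sqrt{nk}$, Theorem~\ref{thm:main} gives
\[
R_{\rm blind}/R_{\rm foc}\asymp(p/k)^{(\kappa-2)(4-\kappa)/\kappa}.
\]
For fixed $p$ this ratio is bounded in $n$, in agreement with the conclusion of
\citet{fonseca2026}. It becomes a power of $n$ when the universe grows polynomially faster
than the mandate. For the GMVP of the whole universe we have $k=p-1$, and there is no gap.

\bmhead{Decision-focused learning}
Every law in $\mathcal P$ has a well-conditioned covariance matrix, and that one matrix
gives the optimal portfolio for every mandate. The advantage found here therefore does not
come from the misspecification studied by \citet{elmachtoub2023}. It arises because
trimming the data does not commute with restricting them to the investor's funds. When
trimming is unnecessary, the advantage vanishes (Remark~\ref{rem:four}).

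\bmhead{Practical implications}
The focused rate needs no end-to-end training. The investor projects the return history
onto the span of their own funds, discards the days that are extreme there, and uses the
sample covariance of what remains. In the worst case, a provider cannot replace this step
by any treatment of the published matrix.

\bmhead{Limitations}
First, for $p>\ell^{-a}\sqrt{nk}$ our bounds differ by a factor of up to
$\ell^{3(4-\kappa)/2}$, and we have not closed this gap. Second, the lower bound concerns
positive-definite matrices used in the plug-in optimiser. Some restriction on use is
necessary, because a real matrix can encode the whole sample. Third, the bound is a worst
case over laws and mandates. It does not assert a gap for a particular model, such as the
skew-$t$ design of \citet{fonseca2026}, or for a narrower family of mandates, such as
subsets of individual assets. Fourth, the trimming level uses $\kappa$, $k$ and the
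normalisation in \eqref{eq:class}, and we have not studied adaptation.

\section{Conclusion}\label{sec:conclusion}

With fewer than four moments, knowing the decision changes the rate at which a
minimum-variance portfolio can be learned. A focused rule pays for the dimension $k$ of
its own mandate. A shared covariance matrix pays for a weighted geometric mean of $k$ and
the size $p$ of the universe. Beyond $p=\sqrt{nk}$, no shared matrix improves on the
worst-case regret of the sample covariance by more than a polylogarithmic factor.

\begin{thebibliography}{99}\small

\bibitem[Abdalla and Zhivotovskiy(2022)]{abdalla2022}
Abdalla P, Zhivotovskiy N (2022) Covariance estimation: optimal dimension-free guarantees
for adversarial corruption and heavy tails. arXiv:2205.08494

\bibitem[Bartlett et~al.(2020)]{bartlett2020}
Bartlett PL, Long PM, Lugosi G, Tsigler A (2020) Benign overfitting in linear regression.
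Proc Natl Acad Sci USA 117

\bibitem[Bongiorno and Challet(2023)]{bongiorno2023}
Bongiorno C, Challet D (2023) Non-linear shrinkage of the price return covariance matrix
is far from optimal for portfolio optimization. Finance Res Lett 52

\bibitem[Cherapanamjeri et~al.(2022)]{chera2022}
Cherapanamjeri Y, Tripuraneni N, Bartlett PL, Jordan MI (2022) Optimal mean estimation
without a variance. COLT. arXiv:2011.12433

\bibitem[Donti et~al.(2017)]{donti2017}
Donti P, Amos B, Kolter JZ (2017) Task-based end-to-end model learning in stochastic
optimization. NeurIPS

\bibitem[Elmachtoub and Grigas(2022)]{elmachtoub2022}
Elmachtoub AN, Grigas P (2022) Smart ``predict, then optimize''. Manage Sci 68

\bibitem[Elmachtoub et~al.(2023)]{elmachtoub2023}
Elmachtoub AN, Lam H, Zhang H, Zhao Y (2023) Estimate-then-optimize versus
integrated-estimation-optimization versus sample average approximation: a stochastic
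dominance perspective. arXiv:2304.06833

\bibitem[Figiel et~al.(1977)]{flm1977}
Figiel T, Lindenstrauss J, Milman VD (1977) The dimension of almost spherical sections of
convex bodies. Acta Math 139

\bibitem[Fonseca(2026)]{fonseca2026}
Fonseca X (2026) The decision geometry of covariance estimation for the global
minimum-variance portfolio under heavy tails. arXiv:2606.27462

\bibitem[Gopalan et~al.(2022)]{gopalan2022}
Gopalan P, Kalai AT, Reingold O, Sharan V, Wieder U (2022) Omnipredictors. ITCS.
arXiv:2109.05389

\bibitem[Gordon(1985)]{gordon1985}
Gordon Y (1985) Some inequalities for Gaussian processes and applications. Israel J Math 50

\bibitem[Hu et~al.(2022)]{hu2022}
Hu Y, Kallus N, Mao X (2022) Fast rates for contextual linear optimization. Manage Sci 68

\bibitem[Kan and Zhou(2007)]{kanzhou2007}
Kan R, Zhou G (2007) Optimal portfolio choice with parameter uncertainty. J Financ Quant
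Anal 42

\bibitem[Kempf and Memmel(2006)]{kempf2006}
Kempf A, Memmel C (2006) Estimating the global minimum variance portfolio. Schmalenbach Bus
Rev 58

\bibitem[Kim et~al.(2025)]{kim2025}
Kim J, Tae I, Lee Y (2025) Estimating covariance for global minimum variance portfolio: a
decision-focused learning approach. Preprint

\bibitem[Koltchinskii and Mendelson(2015)]{km2015}
Koltchinskii V, Mendelson S (2015) Bounding the smallest singular value of a random matrix
without concentration. Int Math Res Not 2015

\bibitem[Ledoit and Wolf(2004)]{ledoitwolf2004}
Ledoit O, Wolf M (2004) A well-conditioned estimator for large-dimensional covariance
matrices. J Multivar Anal 88

\bibitem[Okoroafor et~al.(2025)]{okoroafor2025}
Okoroafor P, Kleinberg R, Kim MP (2025) Near-optimal algorithms for omniprediction.
arXiv:2501.17205

\bibitem[Oliveira and Rico(2022)]{oliveira2022}
Oliveira RI, Rico ZF (2022) Improved covariance estimation: optimal robustness and
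sub-Gaussian guarantees under heavy tails. arXiv:2209.13485

\bibitem[Srivastava and Vershynin(2013)]{sv2013}
Srivastava N, Vershynin R (2013) Covariance estimation for distributions with
$2+\varepsilon$ moments. Ann Probab 41

\bibitem[Sun et~al.(2020)]{sun2020}
Sun Q, Zhou W-X, Fan J (2020) Adaptive Huber regression. J Am Stat Assoc 115

\bibitem[Tajdini et~al.(2026)]{tajdini2026}
Tajdini A, Lee JCH, Scarlett J, Jamieson K (2026) Optimal linear regression without a
variance. arXiv:2611.27983

\bibitem[Tikhomirov(2018)]{tikhomirov2018}
Tikhomirov K (2018) Sample covariance matrices of heavy-tailed distributions. Int Math Res
Not 2018

\bibitem[Tyler(2010)]{tyler2010}
Tyler DE (2010) A note on multivariate location and scatter statistics for sparse data
sets. Stat Probab Lett 80

\bibitem[Vershynin(2018)]{vershynin2018}
Vershynin R (2018) High-Dimensional Probability. Cambridge University Press

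\bibitem[Virta(2018)]{virta2018}
Virta J (2018) On characterizations of the covariance matrix. arXiv:1810.01147

\end{thebibliography}
\end{document}
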